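# A QUADRATIC LYAPUNOV FUNCTION FOR BARRIER-PROJECTIVE METHODS

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Evtushenko and Zhadan that, under three conditions on a continuously differentiable barrier matrix, the barrier-projective method is locally exponentially stable at a regular Kuhn–Tucker point satisfying strict complementarity and the second-order sufficient condition. One quadratic Lyapunov function replaces the whole spectral analysis. The rate estimates for the continuous and discrete methods are then recovered under the same hypotheses. For stability of the continuous method, one of the three conditions is shown to be unnecessary.

## INTRODUCTION

Barrier-projective methods descend from gradient projection [1] and the interior methods of [2, 3]. Gradient flows that also attract trajectories to the manifold of equality constraints were studied in [4, 5]. Evtushenko and Zhadan [6] treated equality constraints together with a closed convex set, which is enforced by a matrix that degenerates on its boundary. Their main result, Theorem 2 of [6], is the local exponential stability of the resulting system. Related methods appear in [7] and, for linear semidefinite programming, in [8].

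The proof in [6] eliminates the multipliers and writes out the Jacobian matrix of the system. It then diagonalizes two commuting matrices simultaneously, passes to a block-triangular form, and transforms one block by a matrix square root so as to obtain orthogonal projectors. Three groups of eigenvalues are found to be positive, and Lyapunov's theorem on the first approximation is applied. I know of no other proof in this generality, though I have not been able to consult the full texts of [7, 8].

Similar flows without a degenerate barrier matrix have recently been studied in control theory [9]–[11]. Allibhoy and Cortés [9] also obtain exponential stability by computing eigenvalues. Centorrino et al. [11] obtain it for a primal–dual flow from local contraction, provided that a gain in the method is large enough.

The proof in Section 2 uses no formula for the multipliers, no change of basis, no eigenvalues and no stability theorem. The observation behind it is that, to first order, the system dissipates both the constraint residual and the component of the error normal to the convex set. Where these two vanish, the error, measured by the pseudo-inverse of the barrier matrix, is dissipated at a rate given by the Hessian of the Lagrange function. A weighted sum of three squares is therefore a Lyapunov function. The weight is chosen by the classical argument of Finsler and Debreu [12, 13], familiar from augmented Lagrangians. It occurs only in the proof and does not restrict the method.

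Section 1 states the hypotheses. Sections 3 and 4, on rates of convergence and on the removal of one hypothesis, are not needed for the main theorem.

## 1. THE METHOD AND THE CONDITIONS ON THE BARRIER

Consider the problem

$$\min f(x),\qquad g(x)=0,\qquad x\in\Pi, \tag{1.1}$$

where $f:\mathbb E^n\to\mathbb E^1$ and $g:\mathbb E^n\to\mathbb E^m$ are twice continuously differentiable and $\Pi$ is closed and convex, with interior points. Put $L(x,u)=f(x)+u^\top g(x)$, and write $g_x$ for the $m\times n$ Jacobian matrix of $g$. For $x\in\Pi$ put

$$K^*(x|\Pi)=\{p:\ p^\top(x'-x)\ge0\ \text{ for all } x'\in\Pi\},\qquad S(x|\Pi)=\operatorname{span}K^*(x|\Pi).$$

The barrier matrix is $G(x)=J(x)J^\top(x)$, where $J(x)$ is an $n\times n$ matrix defined on $\Pi$. In [6], $J$ is the Jacobian matrix of a substitution $x=\xi(y)$, but its origin will not matter. As in [6], $G$ is assumed continuously differentiable. Near a boundary point this means, as usual, that $G$ has a continuously differentiable extension beyond $\Pi$. Any such extension may be used.

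For a parameter $\tau>0$, the method is

$$dx/dt=-F(x),\qquad F(x)=G(x)L_x(x,u(x)), \tag{1.2}$$

with $u(x)$ determined by the requirement

$$g_x(x)F(x)=\tau g(x). \tag{1.3}$$

The latter is a linear system for $u(x)$ with matrix $\Gamma(x)=g_x(x)G(x)g_x^\top(x)$. These are equations (2.5), (2.6) of [6]; eliminating $u(x)$ gives system (2.10) there.

Let $G_x(x;p)$ be the Jacobian matrix of $x\mapsto G(x)p$ for a fixed vector $p$, and let $\operatorname{ri}$ denote relative interior. The hypotheses of [6] are as follows.

**Condition 1.** *$\ker J^\top(x)=S(x|\Pi)$ for all $x\in\Pi$.*

Equivalently, $J(x)$ and $G(x)$ both have range $S^\perp(x|\Pi)$.

**Condition 2.** *For $x\in\Pi$ and $p\in\operatorname{ri}K^*(x|\Pi)$, the matrix $G_x(x;p)$ is symmetric with kernel $S^\perp(x|\Pi)$.*

**Condition 3.** *For $x\in\Pi$ and $p\in\operatorname{ri}K^*(x|\Pi)$, the form $h^\top G_x(x;p)h$ is positive definite on $S(x|\Pi)$.*

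**Definition 1.** *The constraint regularity condition (CRC) at $x\in\Pi$ means that $g_x^\top(x)v\in S(x|\Pi)$ only for $v=0$.*

**Definition 2.** *The second-order sufficient conditions at $x_*\in\Pi$ mean that, for some $u_*\in\mathbb E^m$,*

$$g(x_*)=0,\qquad L_x(x_*,u_*)\in\operatorname{ri}K^*(x_*|\Pi),$$

*and $L_{xx}(x_*,u_*)$ is positive definite on the subspace*

$$T=S^\perp(x_*|\Pi)\cap\ker g_x(x_*).$$

In [6] the vectors of $T$ are written as $J(x_*)h$ with $g_x(x_*)J(x_*)h=0$, which is the same under Condition 1.

The next lemma is the barrier property noted in [6], a special case of Nagumo's theorem [14]. We include the standard proof. Applied to $\Phi=-F$, it shows that trajectories starting in $\Pi$ do not depend on the extension of $G$. The stability estimate of Section 2 does not use it.

**Lemma 1.** *Let $\Phi$ be a Lipschitz vector field on an open ball $B$ centred in $\Pi$, with $\Phi(x)\in S^\perp(x|\Pi)$ for $x\in\Pi\cap B$. Then a solution of $dx/dt=\Phi(x)$ starting in $\Pi$ stays in $\Pi$ as long as it stays in $B$.*

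**Proof.** Let $\bar x$ be the point of $\Pi$ nearest to $x\in B$. Then $\bar x\in B$ and $\bar x-x\in K^*(\bar x|\Pi)$, so $x-\bar x$ is orthogonal to $\Phi(\bar x)$. The squared distance $\psi(x)=\|x-\bar x\|^2$ has gradient $2(x-\bar x)$. If $\ell$ is the Lipschitz constant, then

$$d\psi/dt=2(x-\bar x)^\top[\Phi(x)-\Phi(\bar x)]\le2\ell\psi .$$

Since $\psi$ is initially zero, it remains zero. □

## 2. THE EXPONENTIAL STABILITY OF THE METHOD

The following is Theorem 2 of [6].

**Theorem 1.** *Assume Conditions 1–3, and assume the CRC and the second-order sufficient conditions at $x_*$. Then, for every $\tau>0$, $x_*$ is an exponentially stable equilibrium of (1.2), (1.3). That is, there are $\delta,C,\mu>0$ such that each solution with $\|x(0)-x_*\|<\delta$ exists for all $t\ge0$ and satisfies*

$$\|x(t)-x_*\|\le Ce^{-\mu t}\|x(0)-x_*\|. \tag{2.1}$$

**Proof.** Write

$$A=g_x(x_*),\quad p=L_x(x_*,u_*),\quad H=L_{xx}(x_*,u_*),\quad G_*=G(x_*),\quad D=G_x(x_*;p),\quad S=S(x_*|\Pi).$$

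If $v^\top\Gamma(x_*)v=\|J^\top(x_*)A^\top v\|^2$ vanishes, then $A^\top v\in S$, and $v=0$ by the CRC. Hence $u$ and $F$ are uniquely defined and continuously differentiable near $x_*$. Since $G_*p=0$ and $g(x_*)=0$, the vector $u_*$ solves (1.3) at $x_*$. Thus $u(x_*)=u_*$ and $F(x_*)=0$. The product rule applied to (1.2) and (1.3) now gives, for $Q=F_x(x_*)$,

$$Q=D+G_*[H+A^\top u_x(x_*)],\qquad AQ=\tau A. \tag{2.2}$$

Let $P$ be the orthogonal projector onto $S$. Let $G_*^+$ be the pseudo-inverse of $G_*$, which inverts $G_*$ on $S^\perp$ and is zero on $S$. For every $c>0$ the symmetric matrix

$$M=G_*^++c\,(P+A^\top A)$$

is positive definite. From (2.2) and $PG_*=0$ we get

$$z^\top MQz=z^\top G_*^+Qz+c\left[z^\top PDz+\tau\|Az\|^2\right]. \tag{2.3}$$

Since $D$ vanishes on $S^\perp$, we have $z^\top PDz=(Pz)^\top D(Pz)$. By Condition 3, the bracket in (2.3) is therefore positive outside $T=\ker P\cap\ker A$ and zero on $T$. For non-zero $z\in T$ we have $z^\top G_*^+G_*=z^\top$ and $Az=0$, so

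$$z^\top G_*^+Qz=z^\top G_*^+Dz+z^\top Hz>0, \tag{2.4}$$

because $Dz=0$ and $H$ is positive definite on $T$.

Thus the open sets $\{z:z^\top MQz>0\}$ increase with $c$ and together cover the unit sphere. By compactness one of them covers it. For this $c$ there is $\mu>0$ such that $z^\top MQz\ge2\mu\,z^\top Mz$ for all $z$.

Put $z=x-x_*$ and $V=z^\top Mz$. In a sufficiently small ellipsoid $V\le r$, solutions of (1.2) satisfy

$$dV/dt=-2z^\top MQz+o(\|z\|^2)\le-2\mu V.$$

A solution starting in this ellipsoid cannot leave it. It therefore exists for all $t\ge0$, and $V(t)\le e^{-2\mu t}V(0)$, which gives (2.1). □

For example, if $\Pi$ is the non-negative orthant and $G(x)=\operatorname{diag}(x^1,\dots,x^n)$, then

$$V=\sum_{x_*^i>0}\frac{(x^i-x_*^i)^2}{x_*^i}+c\sum_{x_*^i=0}(x^i)^2+c\,\|A(x-x_*)\|^2 .$$

## 3. THE RATE OF CONVERGENCE AND THE DISCRETE METHOD

The rate estimate (3.7) and Theorem 3 of [6] are stated in terms of the eigenvalues of $Q$. These too can be read off from (2.2).

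**Lemma 2.** *Under the hypotheses of Theorem 1, the eigenvalues of $Q$ are real and positive. They consist of the eigenvalues of $D$ on $S$, the number $\tau$ repeated $m$ times, and the eigenvalues of the form $z^\top Hz$ relative to the form $z^\top G_*^+z$ on $T$.*

**Proof.** By (2.2) and Condition 2, $PQ=PD=DP$ and $AQ=\tau A$. Hence the subspaces $T\subset S^\perp$ are invariant under $Q$.

The map $P$ identifies $\mathbb E^n/S^\perp$ with $S$, where $Q$ acts as the symmetric positive definite operator $D$. The map $A$ identifies $S^\perp/T$ with $\mathbb E^m$ (it is onto because $AG_*A^\top$ is invertible), and there $Q$ acts as multiplication by $\tau$. Finally, $w^\top G_*^+Qz=w^\top Hz$ for $w,z\in T$. Thus $Q$ is self-adjoint and positive definite on $T$ in the scalar product $w^\top G_*^+z$. □

Let $\lambda_*$ and $\lambda^*$ be the least and greatest of these eigenvalues. The discrete method is

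$$x_{k+1}=x_k-\alpha F(x_k), \tag{3.1}$$

where the extension of $G$ is used at any iterate outside $\Pi$.

**Theorem 2.** *Under the hypotheses of Theorem 1, estimate (2.1) holds for every $\mu\in(0,\lambda_*)$, with suitable $\delta$ and $C$. If $0<\alpha<2/\lambda^*$, then*

$$\rho=\max\{|1-\alpha\lambda_*|,\ |1-\alpha\lambda^*|\}<1,$$

*and for every $\kappa\in(\rho,1)$ there is $C$ such that the iterates (3.1) satisfy $\|x_k-x_*\|\le C\kappa^k\|x_0-x_*\|$ whenever $x_0$ is close enough to $x_*$.*

**Proof.** We use the standard rescaling of a triangular form (see [15]). By Lemma 2, $Q$ is upper triangular in a real basis $e_1,\dots,e_n$; let $\Lambda$ be its diagonal part. Replacing $e_i$ by $\eta^ie_i$ with small $\eta>0$ makes the other entries as small as desired.

Hence, for any $\varepsilon>0$, there are linear coordinates $z$ for $x-x_*$, with Euclidean norm $|\cdot|$, in which $|F-\Lambda z|\le\varepsilon|z|$ on a small ball about the origin. On this ball

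$$d|z|^2/dt\le-2(\lambda_*-\varepsilon)|z|^2,\qquad |z_{k+1}|\le(\rho+\alpha\varepsilon)|z_k|.$$

For the first assertion take $\varepsilon=\lambda_*-\mu$, and for the second take $\varepsilon=(\kappa-\rho)/\alpha$. In each case the ball is invariant and the estimate follows. □

## 4. STABILITY WITHOUT THE SECOND CONDITION

The proof of Theorem 1 needs only two consequences of Condition 2, and both already follow from Condition 1 and the convexity of $\Pi$. We keep the notation of Section 2.

**Lemma 3.** *Assume Condition 1 and $p\in K^*(x_*|\Pi)$. Then $PDz=0$ and $z^\top G_*^+Dz\ge0$ for all $z\in S^\perp$.*

**Proof.** Take any $a$ with $G_*a=z$, and let $x(t)$ solve $dx/dt=G(x)a$, $x(0)=x_*$. By Lemma 1, $x(t)\in\Pi$ for small $t\ge0$, so $\varphi(t)=p^\top(x(t)-x_*)\ge0$. Also $\varphi(0)=0$. Since $G$ is symmetric on $\Pi$ and $G_*p=0$,

$$\varphi'(t)=a^\top G(x(t))p=t\,a^\top Dz+o(t).$$

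Therefore $a^\top Dz\ge0$. This applies to $a=G_*^+z+h$ for every $h\in S$. Taking $h=0$ gives the required inequality. Moreover, the linear function $h^\top Dz$ is bounded below on $S$, so it vanishes there, which means that $PDz=0$. □

**Theorem 3.** *Theorem 1 remains true when Condition 2 is omitted from its hypotheses.*

**Proof.** Condition 2 was used to obtain $z^\top PDz=(Pz)^\top D(Pz)$ and to discard the term $z^\top G_*^+Dz$ in (2.4). By Lemma 3, the identity still holds and the term is non-negative. The rest of the proof is unchanged. □

This admits further sets with curved boundary. (Local convergence on one such set, the semidefinite cone, was established for linear problems in [8].) For instance, the substitution $\xi(y)=\big(y^1,\ (y^1)^2+(y^2)^2/4\big)$ maps the plane onto $\Pi=\{x:x^2\ge(x^1)^2\}$. Its Jacobian matrix is non-singular over the interior of $\Pi$. At the boundary point $b=(s,s^2)$ the cone $K^*(b|\Pi)$ is generated by $p=(-2s,1)^\top$, which also spans $\ker J^\top(b)$. We have

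$$G(x)=\begin{bmatrix}1&2x^1\\2x^1&3(x^1)^2+x^2\end{bmatrix},\qquad G_x(b;p)=\begin{bmatrix}2&0\\2s&1\end{bmatrix},\qquad p^\top G_x(b;p)p=1+4s^2 .$$

Thus Conditions 1 and 3 hold throughout $\Pi$, while Condition 2 fails at every boundary point.
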